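# SHARP WORST-CASE RATES OF SMOOTHED LASSO WITH AND WITHOUT CONTINUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothed LASSO applies accelerated gradient descent to a log-cosh approximation of the LASSO objective and uses no thresholding. Its known worst-case error after $K$ iterations in dimension $n$ is $\mathcal O(\sqrt n/K)$. We ask what this iteration can guarantee when the smoothing parameter may be raised in stages and nothing is assumed about conditioning. For a single run, the exact rate is $n^{1/4}/K$. One restart improves it to $K^{-4/3}(\log K)^{2/3}+\sqrt n/K^2$, and replacing the second run by one thresholding step removes the last term. No continuation schedule improves on the first term: for every $K$, there is a problem with 102 unknowns on which all schedules, even those tuned in hindsight, incur an error of at least that order. The corresponding sharp rates for Huber and square-root smoothing are $K^{-4/3}$ and $K^{-8/7}$.

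***Index Terms*—** LASSO, smoothing, continuation, worst-case complexity, lower bounds.

## 1. INTRODUCTION

A standard way to estimate a sparse vector from noisy linear measurements $\mathbf y$ is to minimize the LASSO objective [1]
$$f(\mathbf x)=\tfrac12\|\mathbf y-\Phi\mathbf x\|^2+\lambda\|\mathbf x\|_1,\qquad \mathbf x\in\mathbb R^n .$$
The algorithms ISTA and FISTA threshold in every iteration and have rates $\mathcal O(1/K)$ and $\mathcal O(1/K^2)$ [2]. These bounds involve neither the dimension nor any condition number. Mukherjee and Seelamantula [3] avoid thresholding by running accelerated gradient descent on
$$f_\alpha(\mathbf x)=\tfrac12\|\mathbf y-\Phi\mathbf x\|^2+\lambda\sum_i\phi_\alpha(x_i),\qquad \phi_\alpha(u)=\tfrac2\alpha\log(1+e^{\alpha u})-u,$$
an approximation taken from [4]. They obtain the rate $\mathcal O(\sqrt n/K)$, in line with the general theory of smoothing [5, 6], and suggest that it is not tight.

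A common refinement is *continuation*, in which the method is restarted with increasing values of $\alpha$ [7]. Without growth assumptions, the guarantees for continuation and adaptive smoothing remain $\mathcal O(1/K)$ [8–10]. Faster rates are known with constants that depend on the individual problem. Restart schemes exploit error bounds [11, 12], but the error-bound constant of LASSO can be arbitrarily bad even for bounded data of fixed size. Bach [13] obtains $K^{-4/3}$ by Richardson extrapolation of two runs, and higher orders with more runs. His result is asymptotic and assumes a unique, strictly complementary solution with a positive definite Hessian.

We ask whether continuation helps in the *worst case*, and by how much.

### 1.1. Our contribution

Let $\mathbf x^*$ be a minimizer, $f^*=f(\mathbf x^*)$, and $\mathbf x_0$ the initial point. Put
$$\sigma=\|\Phi\|,\qquad \rho=\|\mathbf y-\Phi\mathbf x^*\|\le\|\mathbf y\|,\qquad M=\sigma\|\mathbf x_0-\mathbf x^*\|+\rho .$$
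We take the worst case over problems with $M$ and $\lambda/\sigma$ bounded, and prove matching upper and lower bounds for each entry below.

| Smoothing | One run, best $\alpha$ ($K\ge n^{1/4}$) | Best continuation ($n$ fixed), or one run and one thresholding (any $n$) |
|---|---|---|
| log-cosh [3] | $n^{1/4}/K$ | $K^{-4/3}(\log K)^{2/3}$ |
| Huber | $n^{1/4}/K$ | $K^{-4/3}$ |
| square root | $n^{1/4}/K$ | $K^{-8/7}$ |

The lower bounds require $n$ to exceed an absolute constant. To our knowledge, these are the first bounds for plain continuation that beat $1/K$ uniformly over the data, and the first matching lower bounds. The upper bound for Huber smoothing extends to arbitrary smooth convex losses and to penalties such as total variation. As in [13], the exponent $4/3$ comes from balancing a second-order bias against the optimization error. Here the second-order bias is obtained without any nondegeneracy assumption.

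Throughout, $K\ge3$, and $\lesssim$ hides absolute constants, which we do not optimize.

## 2. TWO-RUN SMOOTHED LASSO AND ITS CONVERGENCE ANALYSIS

### 2.1. Smoothing kernels and their properties

Set $\mu=2/\alpha$ and $\kappa=\lambda/(\mu\sigma^2)$. Then $\phi_\alpha(u)=\mu\psi(u/\mu)$ with $\psi(t)=\log(2\cosh t)$. We allow any even, convex, differentiable $\psi$ with the following properties, where $\tau(t)=\psi(t)-|t|$.

- **(A1)** $\psi'$ is 1-Lipschitz, and $\psi'(t)\ge t-t^2/2$ on $[0,1]$.
- **(A2)** $\tau\ge0$, and $\tau(t)\le5t\,(1-\psi'(t))$ for $t\ge1/4$.

The log-cosh kernel qualifies because $\tanh t\ge t-t^3/3$ and $\tau(t)\le e^{-2t}\le1-\tanh t$ for $t\ge0$. So does the Huber kernel, which equals $(1+t^2)/2$ on $[-1,1]$ and $|t|$ elsewhere. So does $\psi(t)=\sqrt{1+t^2}$, for which $\tau=\psi\,(1-\psi')$ on $[0,\infty)$. In all cases, $\nabla f_\alpha$ is Lipschitz with constant $L=\sigma^2(1+\kappa)$.

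Let $b(\kappa)\in(0,1)$ be the unique root of
$$b+\psi'(\kappa b)=1 .$$
It is continuous and nonincreasing in $\kappa$. Let $\psi^*(\theta)=\sup_t\{\theta t-\psi(t)\}$.

**Proposition 1** *The following hold for all $\theta,\eta\in[-1,1]$.*

1. *$\frac12\min(t,1)\le\psi'(t)\le\min(t,1)$ for $t\ge0$. Moreover, $\tau\le\tau(0)\le\frac32$ and $b(\kappa)\ge\frac1{1+\kappa}$.*
2. *$\min(t^2,1)\le8\,(\psi(t)-\theta t+\psi^*(\theta))+64\theta^2$ for all $t$.*
3. *If $\kappa\ge1$, then $|\psi^*(\eta)-\psi^*(\theta)|\le100\kappa\,[(\eta-\theta)^2+\theta^2b(\kappa)^2]$.*

**Proof:** (1) The bounds on $\psi'$ follow from (A1), (A2) and monotonicity. Thus $\tau$ is nonincreasing and 1-Lipschitz on $[0,\infty)$, and $\tau(0)\le\frac14+\tau(\frac14)\le\frac32$. Also $b=1-\psi'(\kappa b)\ge1-\kappa b$.

(2) The bracket is nonnegative, so we may assume $8|\theta|<\min(|t|,1)$. By part 1, $\psi(t)-\psi(0)\ge\frac14|t|\min(|t|,1)$. Since $\psi^*(\theta)\ge-\psi(0)$, the bracket is at least $\frac18|t|\min(|t|,1)$.

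(3) Write $b=b(\kappa)$, $T=\kappa b\ge\frac12$ and $\delta=|\eta-\theta|$. For $t\ge T$,
$$|\theta|t-\psi(t)\le(|\theta|-1)T=|\theta|T-\psi(T)+\tau(T).$$
Restricting the supremum in $\psi^*$ to $|t|\le T$ therefore lowers it by at most $\tau(T)\le5\kappa b^2$. The restricted supremum is $T$-Lipschitz, so
$$|\psi^*(\eta)-\psi^*(\theta)|\le\kappa b\delta+5\kappa b^2\le\kappa(\delta^2+6b^2).$$
This proves the claim if $|\theta|\ge\frac14$ or $\delta\ge\frac14$. Otherwise $|\theta|,|\eta|\le\frac12$. For $|s|\le\frac12$, part 1 shows that the supremum defining $\psi^*(s)$ is attained at some $|t|\le2|s|$. The difference is then at most
$$2(|\theta|+\delta)\delta\le3\kappa\delta^2+\theta^2/\kappa\le3\kappa\delta^2+4\kappa\theta^2b^2.\qquad\square$$

Define $\kappa_K$ and the rate $\mathcal R_K$ by
$$\mathcal R_K=\kappa_K/K^2=b(\kappa_K)^2 .$$
Since $\frac12\le b(1)$ and $b\le1$, we have $1\le\kappa_K\le K^2$. The three kernels give the following values.

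- **Log-cosh.** Here $T=\kappa b$ solves $T(1+e^{2T})=2\kappa$, so $b\sim\frac{\log\kappa}{2\kappa}$. Hence $\kappa_K\asymp(K\log K)^{2/3}$ and $\mathcal R_K\asymp K^{-4/3}(\log K)^{2/3}$.
- **Huber.** Here $b=1/(1+\kappa)$ and $\mathcal R_K\asymp K^{-4/3}$. By Proposition 1(1), no admissible kernel does better.
- **Square root.** Here $b\asymp\kappa^{-2/3}$ and $\mathcal R_K\asymp K^{-8/7}$.

### 2.2. Accuracy of the smooth approximation

We work briefly in greater generality. Let $q$ be convex with $\sigma^2$-Lipschitz gradient, let $U$ be compact and convex, and let $d$ be continuous and convex on $U$. Consider
$$f(\mathbf x)=q(\mathbf x)+\max_{\mathbf u\in U}\langle\mathbf u,\mathbf x\rangle,\qquad \tilde f(\mathbf x)=q(\mathbf x)+\max_{\mathbf u\in U}\{\langle\mathbf u,\mathbf x\rangle-d(\mathbf u)\}.\tag{1}$$
LASSO and $\tilde f=f_\alpha$ correspond to $U=[-\lambda,\lambda]^n$ and $d(\mathbf u)=\lambda\mu\sum_i\psi^*(u_i/\lambda)$.

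Let $\mathbf x^*$ minimize $f$, and put $\boldsymbol\xi=-\nabla q(\mathbf x^*)$. By optimality, $\boldsymbol\xi$ maximizes $\langle\cdot,\mathbf x^*\rangle$ over $U$. Define the nonnegative functions
$$\begin{aligned}
Q(\mathbf x)&=q(\mathbf x)-q(\mathbf x^*)+\langle\boldsymbol\xi,\mathbf x-\mathbf x^*\rangle,\\
P(\mathbf x)&=\max_{\mathbf u\in U}\langle\mathbf u-\boldsymbol\xi,\mathbf x\rangle,\\
\tilde P(\mathbf x)&=\max_{\mathbf u\in U}\{\langle\mathbf u-\boldsymbol\xi,\mathbf x\rangle-d(\mathbf u)+d(\boldsymbol\xi)\}.
\end{aligned}$$
Then $f-f^*=Q+P$, and $G=Q+\tilde P$ differs from $\tilde f$ by a constant.

The usual analysis compares $P$ and $\tilde P$ at the same point, where they differ by order $\mu$. Allowing a small displacement makes the error much smaller. This resembles the classical stability of optimizers under Lipschitz perturbations [14, Sec. 4.4], applied here to the dual problem.

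**Proposition 2** *Suppose that, for some $A\ge1$ and $B\ge0$,*
$$|d(\mathbf u)-d(\boldsymbol\xi)|\le B+\frac A{2\sigma^2}\|\mathbf u-\boldsymbol\xi\|^2\quad\text{for all }\mathbf u\in U.\tag{2}$$
*Then, for every $\mathbf x$,*
$$\min_{\mathbf z}\Big\{P(\mathbf z)+\frac{\sigma^2}{2A}\|\mathbf z-\mathbf x\|^2\Big\}\le\tilde P(\mathbf x)+B,$$
*and the same holds with $P$ and $\tilde P$ interchanged. For LASSO with $\kappa\ge1$, condition (2) holds with $A=200$ and $B=100\rho^2b(\kappa)^2$.*

**Proof:** By the minimax theorem, the left side equals
$$\max_{\mathbf u\in U}\Big\{\langle\mathbf u-\boldsymbol\xi,\mathbf x\rangle-\frac A{2\sigma^2}\|\mathbf u-\boldsymbol\xi\|^2\Big\},$$
which is at most $\tilde P(\mathbf x)+B$ by (2). With $\tilde P$ on the left, the maximand gains the term $d(\boldsymbol\xi)-d(\mathbf u)$, and (2) bounds the maximum by $P(\mathbf x)+B$. For LASSO, sum Proposition 1(3) over the coordinates, using $\lambda\mu\kappa=\lambda^2/\sigma^2$ and $\|\boldsymbol\xi\|\le\sigma\rho$. $\square$

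### 2.3. Proposed algorithm

A *run* with parameter $\kappa$ from $\mathbf x_0=\mathbf x_{-1}$ is the iteration of [3]:
$$\mathbf w_k=\mathbf x_{k-1}+\tfrac{k-2}{k+1}(\mathbf x_{k-1}-\mathbf x_{k-2}),\qquad \mathbf x_k=\mathbf w_k-\tfrac1L\nabla f_\alpha(\mathbf w_k).$$
A *continuation schedule* is a finite sequence of runs of lengths $K_j$, with parameters $0<\kappa_{(1)}\le\kappa_{(2)}\le\cdots$. Each run starts at the output of the previous one.

---
**Algorithm 1** Two-run smoothed LASSO.

**1. Coarse run:** Perform $K$ iterations with $\kappa=\kappa_K$, obtaining $\mathbf x_K$.

**2. Fine run:** From $\mathbf x_K$, perform $K$ iterations with $\kappa=K^2$.

**3. Output:** The last iterate $\mathbf x'_K$.

*Variant:* Replace step 2 by one ISTA step of size $1/\sigma^2$, and call its output $\mathbf x_K^+$.

---

The parameters depend only on $\sigma$, $\lambda$ and $K$. The next proposition adapts the Lyapunov argument of [2] to comparison points that need not be optimal.

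**Proposition 3** *Let $\mathbf x_k$ be generated with step $1/L$, either by a run on a convex function $H$ with $L$-Lipschitz gradient, or by FISTA on $H=f-f^*$ with $L=\sigma^2$. Suppose $H\ge0$. For every $\mathbf z$ and $k\ge1$:*

1. *$H(\mathbf x_k)\le\frac98H(\mathbf z)+2L\|\mathbf x_0-\mathbf z\|^2/(k+1)^2$.*
2. *$\|\mathbf x_k-\mathbf z\|\le\|\mathbf x_0-\mathbf z\|+k\sqrt{2H(\mathbf z)/L}$.*
3. *If the set $\{H\le H(\mathbf z)\}$ lies within distance $\Delta$ of $\mathbf z$, then $\|\mathbf x_k-\mathbf z\|\le\max\{\|\mathbf x_0-\mathbf z\|,\frac54\Delta\}$.*
4. *$H(\mathbf x_k)\le H(\mathbf x_0)-\frac L2\|\mathbf x_1-\mathbf x_0\|^2$.*

**Proof:** For $k\ge2$ the momentum coefficient is $(a_{k-1}-1)/a_k$, with $a_1=1$. A run has $a_k=(k+1)/2$, and FISTA has $a_k^2-a_k=a_{k-1}^2$. In both cases,
$$a_k\ge\tfrac{k+1}2,\qquad a_k^2-a_k\le a_{k-1}^2,\qquad \sum_{j\le k}a_j\le\min\{\tfrac98a_k^2,k^2\}.$$
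The one-step inequality [2, Lemma 2.3] states that, for all $\mathbf v$,
$$H(\mathbf x_k)+\tfrac L2\|\mathbf x_k-\mathbf v\|^2\le H(\mathbf v)+\tfrac L2\|\mathbf w_k-\mathbf v\|^2.\tag{3}$$
Put $\mathbf s_0=\mathbf x_0$ and $\mathbf s_k=\mathbf x_{k-1}+a_k(\mathbf x_k-\mathbf x_{k-1})$. Take $\mathbf v=(1-1/a_k)\mathbf x_{k-1}+\mathbf z/a_k$, so that $a_k(\mathbf x_k-\mathbf v)=\mathbf s_k-\mathbf z$ and $a_k(\mathbf w_k-\mathbf v)=\mathbf s_{k-1}-\mathbf z$. Multiplying (3) by $a_k^2$, using convexity and summing gives
$$a_k^2H(\mathbf x_k)+\tfrac L2\|\mathbf s_k-\mathbf z\|^2\le H(\mathbf z)\sum_{j\le k}a_j+\tfrac L2\|\mathbf x_0-\mathbf z\|^2.\tag{4}$$
Part 1 follows. So does part 2, because $\mathbf x_k$ lies on the segment from $\mathbf x_{k-1}$ to $\mathbf s_k$.

For part 3, let $\hat{\mathbf x}$ minimize $H$, normalize $H(\hat{\mathbf x})=0$, and induct on $k$. If $H(\mathbf x_k)>\frac98H(\mathbf z)$, then (4) gives $\|\mathbf s_k-\mathbf z\|\le\|\mathbf x_0-\mathbf z\|$, and the segment property applies. Otherwise both $\hat{\mathbf x}$ and $\frac89\mathbf x_k+\frac19\hat{\mathbf x}$ lie in $\{H\le H(\mathbf z)\}$, so $\|\mathbf x_k-\mathbf z\|\le\frac98\Delta+\frac18\Delta$.

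For part 4, take $\mathbf v=\mathbf x_{k-1}$ in (3) and sum. Use $\mathbf w_1=\mathbf x_0$, $\mathbf w_2=\mathbf x_1$, and $\|\mathbf w_k-\mathbf x_{k-1}\|\le\|\mathbf x_{k-1}-\mathbf x_{k-2}\|$. $\square$

### 2.4. Convergence rate of a single run

A suitably scaled gradient step on a Moreau envelope is a proximal step [15]. The last step of a run is close enough to this that it nearly annihilates small coordinates. This reduces the factor $n$ in the usual smoothing error to $\sqrt n$.

**Proposition 4** *Consider a run of length $K$ with $\kappa\ge1$, from any point $\mathbf x_0$. For any $\mathbf z$, let $E=f(\mathbf z)-f^*+L\|\mathbf x_0-\mathbf z\|^2/K^2$. Then*
$$f(\mathbf x_K)-f^*\lesssim E+\frac{\lambda\sqrt n}{\sigma\kappa}\big(\rho+\sqrt E\big).$$

**Proof:** Put $S=\mu\|\boldsymbol\xi\|^2/\lambda$. Since $\|\boldsymbol\xi\|\le\min(\sigma\rho,\lambda\sqrt n)$,
$$S\le\rho^2,\qquad S\le\mu\sigma\sqrt n\,\rho.\tag{5}$$
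Proposition 1(3) with $\kappa=1$ and $\eta=0$ gives $\tilde P-P\le d(\boldsymbol\xi)-d(\mathbf 0)\le200S$. Hence Proposition 3(1), applied to $G$, gives $G(\mathbf x_k)\lesssim E+S$ for $K-2\le k\le K$.

For $j=1,2$, define
$$N_j(\mathbf x)=\lambda\mu\sum_i\min(|x_i/\mu|^j,1).$$
By Proposition 1(2), $N_2\le8\tilde P+64S$. Also $Q(\mathbf x)=\frac12\|\Phi(\mathbf x-\mathbf x^*)\|^2$. The point $\mathbf w_K$ is an affine combination of $\mathbf x_{K-1}$ and $\mathbf x_{K-2}$ with coefficients of magnitude at most 2. With $\boldsymbol\zeta=\Phi^T(\mathbf y-\Phi\mathbf w_K)$, we therefore have
$$N_2(\mathbf w_K)\lesssim E+S,\qquad\|\boldsymbol\zeta\|\lesssim\sigma(\rho+\sqrt E).\tag{6}$$

If the $i$th entry of $\mathbf w_K$ is $\mu t$, then that of $\mathbf x_K$ is
$$\mu\Big(t-\psi'(t)+\frac{\psi'(t)}{1+\kappa}\Big)+\frac{\zeta_i}L .$$
By (A1), $|t-\psi'(t)|\le t^2/2$ for $|t|\le1$. Treating $|t|\le1$ and $|t|>1$ separately, and using $\lambda/L\le\mu$, we obtain
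$$N_1(\mathbf x_K)\le N_2(\mathbf w_K)+\frac{N_1(\mathbf w_K)}{1+\kappa}+\mu\sqrt n\,\|\boldsymbol\zeta\|.$$
The Cauchy–Schwarz inequality gives $N_1\le\sqrt{\lambda\mu nN_2}=\mu\sigma\sqrt{\kappa nN_2}$. Together with (5) and (6), this yields
$$N_1(\mathbf x_K)\lesssim E+\mu\sigma\sqrt n\,(\rho+\sqrt E).$$

Finally, $|t|-\psi(t)-\psi^*(\theta)\le\tau(0)-\tau(t)\le\frac32\min(|t|,1)$. Summing over the coordinates gives $f-f^*\le G+\frac32N_1$. The claim follows, since $\mu\sigma=\lambda/(\sigma\kappa)$. $\square$

**Theorem 1** *If $K\ge n^{1/4}$, a single run with $\kappa=n^{1/4}K$ satisfies*
$$f(\mathbf x_K)-f^*\lesssim M\Big(M+\frac\lambda\sigma\Big)\frac{n^{1/4}}K .$$

**Proof:** Take $\mathbf z=\mathbf x^*$ in Proposition 4. Then $E\le2M^2\kappa/K^2\le2M^2$. $\square$

### 2.5. Convergence rate of the two-run algorithm

The coarse run may end with a poor objective value. We show that it nevertheless ends close to a point with a very good one.

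**Proposition 5** *In the setting (1), assume (2), and let $\nabla\tilde f$ be $L$-Lipschitz with $L\le2\sigma^2K^2$. After a run of length $K$ on $\tilde f$, there is a point $\mathbf z$ such that*
$$f(\mathbf z)-f^*+\sigma^2\|\mathbf z-\mathbf x_K\|^2\lesssim A^2\Big(\frac{L\|\mathbf x_0-\mathbf x^*\|^2}{K^2}+B\Big).$$

**Proof:** Since $P(\mathbf x^*)=0$, Proposition 2 gives a point $\mathbf z_1$ with $\tilde P(\mathbf z_1)+\frac{\sigma^2}{2A}\|\mathbf z_1-\mathbf x^*\|^2\le B$. As $Q(\mathbf z_1)\le\frac{\sigma^2}2\|\mathbf z_1-\mathbf x^*\|^2$, we have $G(\mathbf z_1)\le AB$. Proposition 3(1) then gives
$$G(\mathbf x_K)\le4L\|\mathbf x_0-\mathbf x^*\|^2/K^2+18AB .$$
The other inequality of Proposition 2 gives a point $\mathbf z$ with $P(\mathbf z)+\frac{\sigma^2}{2A}\|\mathbf z-\mathbf x_K\|^2\le\tilde P(\mathbf x_K)+B$.

Because $Q$ is nonnegative and smooth, $\|\nabla Q\|^2\le2\sigma^2Q$. Hence $Q(\mathbf z)\le2Q(\mathbf x_K)+\sigma^2\|\mathbf z-\mathbf x_K\|^2$. The left side of the claim is therefore at most $4A\,(G(\mathbf x_K)+B)$. $\square$

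**Theorem 2** *For every LASSO problem, the outputs of Algorithm 1 and its variant satisfy*
$$f(\mathbf x'_K)-f^*\lesssim M^2\mathcal R_K+\frac{\lambda M\sqrt n}{\sigma K^2},\qquad f(\mathbf x_K^+)-f^*\lesssim M^2\mathcal R_K .$$

**Proof:** Propositions 2 and 5 with $\kappa=\kappa_K$ give a point $\mathbf z$ with
$$f(\mathbf z)-f^*+\sigma^2\|\mathbf z-\mathbf x_K\|^2\lesssim M^2\mathcal R_K\le M^2 .$$
The fine run has $L\le2\sigma^2K^2$. Proposition 4 therefore applies to it with $E\lesssim M^2\mathcal R_K$, which proves the first bound. An ISTA step is the first step of FISTA, so Proposition 3(1) with $k=1$ proves the second. $\square$

The two-run argument needs no proximal map. It therefore also applies when that map is expensive.

**Corollary 1** *Let $f(\mathbf x)=q(\mathbf x)+\|D\mathbf x\|_1$ have a minimizer $\mathbf x^*$, with $q$ as in (1) and $0\ne D\in\mathbb R^{p\times n}$. Smooth the penalty as $\max_{\|\mathbf v\|_\infty\le1}\{\langle\mathbf v,D\mathbf x\rangle-\frac\mu2\|\mathbf v\|^2\}$, with $\mu=\|D\|^2/(\sigma^2\kappa)$. Two runs of length $K$, with $\kappa=K^{2/3}$ and then $\kappa=K^2$, have error at most $CK^{-4/3}$. The constant $C$ depends only on $D$, $\sigma$ and $\|\mathbf x_0-\mathbf x^*\|$.*

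**Proof:** Again $L=\sigma^2(1+\kappa)$. We are in the setting (1) with $U=D^T[-1,1]^p$ and $d=\mu d_1$, where
$$d_1(\mathbf u)=\min\{\tfrac12\|\mathbf v\|^2:D^T\mathbf v=\mathbf u,\ \|\mathbf v\|_\infty\le1\}.$$
By Hoffman's lemma [16], the feasible set is a Lipschitz function of $\mathbf u\in U$ in the Hausdorff distance. Thus $d_1$ is $\ell$-Lipschitz for some $\ell=\ell(D)$, and (2) holds with $A=1$ and $B=(\mu\ell\sigma)^2/2$.

Proposition 5 gives a point $\mathbf z$ with $f(\mathbf z)-f^*+\sigma^2\|\mathbf z-\mathbf x_K\|^2=\mathcal O(K^{-4/3})$. For the second run, apply Proposition 3(1) to $H=\tilde f-f^*+\mu p/2$. This function lies between $f-f^*$ and $f-f^*+\mathcal O(K^{-2})$. $\square$

This is consistent with the $\Omega(1/K)$ bound for bilinear saddle-point problems [17], in which the matrix depends on $K$.

## 3. LOWER BOUNDS

### 3.1. A family of synthesized problems

Fix $0<\epsilon\le10^{-4}$ and set $\lambda=1$, $\gamma=1-\epsilon+\epsilon^2$, and
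$$\Phi=\begin{pmatrix}\gamma&0&1&\cdots&1\\ \epsilon&1&0&\cdots&0\end{pmatrix}\in\mathbb R^{2\times102},\quad \mathbf x^*=(112,0,\dots,0),\quad \mathbf y=\Phi\mathbf x^*+\binom1{1-\epsilon}.$$
Then $100\le\sigma^2\le102$ and $\boldsymbol\xi=(1,1-\epsilon,1,\dots,1)$, so $\mathbf x^*$ is optimal. From $f-f^*=Q+P$ and $s^2/2\ge\epsilon s-\epsilon^2/2$, we get
$$f(\mathbf x)-f^*\ge\tfrac12\big(\epsilon(112-x_1)-x_2\big)^2+\epsilon|x_2|\ge\epsilon^2(111-x_1).\tag{7}$$

To make progress, an algorithm must transfer mass from the 100 identical columns to the first one, along a nearly flat valley. Smoothing displaces $x_2$ from zero. For small $\kappa$, this reverses the slope of the valley. For large $\kappa$, the steps are too short to traverse it.

**Proposition 6** *Start any continuation schedule at the origin, and follow it by $J\le1/\epsilon$ iterations of FISTA, where $J=0$ is allowed. If*
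$$\epsilon\sum_{j:\ b(\kappa_{(j)})\le2\cdot10^4\epsilon}\frac{K_j}{\sqrt{\kappa_{(j)}}}\le1,\tag{8}$$
*then the output has error at least $\epsilon^2$.*

**Proof:** Let $V$ be the subspace on which the last 100 coordinates are equal. Every $\nabla f_\alpha$ maps $V$ into itself, so we may apply Proposition 3 to the restriction of $f_\alpha$ to $V$.

*Comparison points.* For each $\mu$, let $\mathbf z_\mu=(12,v,u,\dots,u)$, where $u,v>0$ are determined by
$$r_1:=1+100(\gamma-u)=\psi'(u/\mu),\qquad r_2:=1+99\epsilon-v=\psi'(v/\mu).$$
Here $(r_1,r_2)$ is the residual at $\mathbf z_\mu$. Both $u$ and $v$ are nondecreasing in $\mu$, with $\gamma\le u\le\gamma+0.01$ and $0<v\le1.01$. Thus $\|\mathbf z_\mu\|\le16$, and $\mathbf z_\mu$ moves a total distance of at most 2 along any schedule.

All partial derivatives of $f_\alpha$ vanish at $\mathbf z_\mu$, except possibly the first, which we call $g$. With $\omega=\psi'(12/\mu)\ge\max(r_1,r_2)$,
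$$g=\omega-\gamma r_1-\epsilon r_2\ge\epsilon(\omega-r_2-\epsilon\omega)\ge-\epsilon^2.\tag{9}$$
By convexity,
$$f_\alpha(\mathbf x)\ge f_\alpha(\mathbf z_\mu)+g\,(x_1-12).\tag{10}$$

*Runs with $g>0$.* Let $\mathbf x\in V$ satisfy $f_\alpha(\mathbf x)\le f_\alpha(\mathbf z_\mu)$. Then $x_1\le12$ by (10). Expanding the quadratic and using convexity of $\phi_\alpha$ in the other coordinates gives
$$0\ge\tfrac12\|\Phi(\mathbf x-\mathbf z_\mu)\|^2+\phi_\alpha(x_1)-\phi_\alpha(12)+(\gamma r_1+\epsilon r_2)(12-x_1).$$
The last term is nonnegative. Hence $|x_1|\le12$ and $\|\Phi(\mathbf x-\mathbf z_\mu)\|^2\le24$. The two rows of $\Phi$ now give $|x_3-u|\le0.29$ and $|x_2-v|\le5$, so $\|\mathbf x-\mathbf z_\mu\|\le25$.

By Proposition 3(3), the distance to $\mathbf z_\mu$ after such a run is at most the larger of 32 and its initial value. This holds whatever the length of the run.

*Runs with $g\le0$.* By (9), $\omega-r_2\le\epsilon\omega$. Put $t=v/\mu$, so that $12/\mu\ge11t$. If $t\le\frac14$, then $\omega\ge\frac12\min(11t,1)\ge2t\ge2r_2$, a contradiction. So $t>\frac14$, and (A2) gives
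$$10t(1-\omega)\le\tau(t)-\tau(11t)\le5t(1-r_2).$$
It follows that $1-r_2\le2(\omega-r_2)\le2\epsilon$. Consequently $v\le101\epsilon$ and $\mu<404\epsilon$.

Let $\beta=2\cdot10^4\epsilon$. Then $t=v\sigma^2\kappa\le\beta\kappa$, so $\beta+\psi'(\kappa\beta)\ge\beta+r_2\ge1$. Thus $b(\kappa)\le\beta$, and the run is counted in (8).

A minimizer $\hat{\mathbf x}$ of $f_\alpha$ on $V$ satisfies $\hat x_1\le f_\alpha(\mathbf x^*)\le113+153\mu\le120$. By (9) and (10), $f_\alpha(\mathbf z_\mu)-f_\alpha(\hat{\mathbf x})\le108\epsilon^2$. Since $L\ge100\kappa$, Proposition 3(2) shows that the run increases the distance to $\mathbf z_\mu$ by at most $2\epsilon K_j/\sqrt{\kappa_{(j)}}$.

*Combining the runs.* By induction and (8), the schedule ends within distance $32+2+2=36$ of its last comparison point. That point is within distance 2 of $\bar{\mathbf z}=(12,0,\gamma,\dots,\gamma)$, for which $f(\bar{\mathbf z})-f^*=5000\epsilon^2$. By Proposition 3(2), FISTA increases the distance to $\bar{\mathbf z}$ by at most $10J\epsilon\le10$. The output therefore has $x_1\le60$, and (7) applies. $\square$

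### 3.2. Optimality of the rates

**Theorem 3** *There are problems with $\lambda=1$, $10\le\sigma\le11$, $\mathbf x_0=\mathbf 0$ and $M\le1200$ that have the following properties.*

1. *For each $K$ and $J\ge0$, there is one problem of size $2\times102$ on which every continuation schedule of total length at most $K$, followed by $J$ iterations of FISTA, has error at least $10^{-10}\min\{\mathcal R_K,(J+1)^{-2}\}$.*
2. *For each $n\ge204$ and $K\ge n^{1/4}$, there is one problem of size $3\times n$ on which every single run of length $K$ has error $\gtrsim n^{1/4}/K$.*

**Proof:** (1) Take $\epsilon=10^{-5}\min\{b(\kappa_K),(J+1)^{-1}\}$. Every run counted in (8) has $b(\kappa_{(j)})<b(\kappa_K)$, and hence $\kappa_{(j)}\ge\kappa_K$. The left side of (8) is at most $\epsilon K/\sqrt{\kappa_K}=\epsilon/b(\kappa_K)\le1$. Proposition 6 applies.

(2) Let $\bar\kappa=n^{1/4}K$ and $\epsilon=10^{-4}\sqrt{\bar\kappa}/K$. To the problem of Section 3.1, append an independent block with $n'=n-102\ge n/2$ unknowns, the single row $(1,\dots,1)/\sqrt{n'}$, and measurement $\frac12$. Its LASSO solution is zero. The value of $\sigma$ is unchanged, the blocks evolve separately, and their errors add.

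If $\kappa\ge\bar\kappa$, Proposition 6 gives an error of at least $\epsilon^2=10^{-8}n^{1/4}/K$ on the first block.

Suppose $\kappa<\bar\kappa$, and let $s=\sum_ix_i/\sqrt{n'}$ be evaluated at the output on the second block. The smoothed objective of this block has a gradient of norm $\frac12$ at zero. By Proposition 3(4), it decreases by at least $1/(8L)$. By convexity, it decreases by at most $s/2$. Hence $s\ge1/(4L)$, and the LASSO error of this block is at least
$$\sum_i|x_i|-\frac s2\ge\frac{\sqrt{n'}}{8L}\gtrsim\frac{\sqrt n}{\bar\kappa}=\frac{n^{1/4}}K.\qquad\square$$

Part 2 matches Theorem 1. Part 1 extends to larger $n$ by adding zero columns, and it matches Theorem 2 because $\mathcal R_{2K}\ge\mathcal R_K/4$. The hard problem is fixed before the schedule is chosen, so adaptive schedules are covered.

## 4. CONCLUSIONS

We have determined the worst-case accuracy of smoothed LASSO on bounded data. A single run has rate $n^{1/4}/K$, so its dependence on the dimension is milder than previously known but cannot be removed. In fixed dimension, one restart gives $K^{-4/3}(\log K)^{2/3}$ without any thresholding, and further restarts cannot improve this order.

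One final thresholding step gives the same rate in every dimension. The next $K^{2/3}/(\log K)^{1/3}$ iterations of FISTA gain at most a constant factor in the worst case. In particular, continuation alone cannot match the $K^{-2}$ guarantee of FISTA. Our lower bound does not cover schemes that decrease $\alpha$, carry momentum between runs, or update multipliers.

## 5. REFERENCES

[1] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. Royal Stat. Soc. B*, vol. 58, pp. 267–288, 1996.

[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 183–202, 2009.

[3] S. Mukherjee and C. S. Seelamantula, "Convergence rate analysis of smoothed LASSO," in *Proc. National Conf. on Communication*, 2016.

[4] M. Schmidt, G. Fung, and R. Rosales, "Fast optimization methods for L1 regularization: A comparative study and two new approaches," in *Proc. ECML*, pp. 286–297, 2007.

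[5] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, pp. 127–152, 2005.

[6] A. Beck and M. Teboulle, "Smoothing and first order methods: A unified framework," *SIAM J. Optim.*, vol. 22, pp. 557–580, 2012.

[7] S. Becker, J. Bobin, and E. J. Candès, "NESTA: A fast and accurate first-order method for sparse recovery," *SIAM J. Imaging Sci.*, vol. 4, pp. 1–39, 2011.

[8] F. Hadj-Selem et al., "Continuation of Nesterov's smoothing for regression with structured sparsity in high-dimensional neuroimaging," arXiv:1605.09658, 2016.

[9] S. Zheng, R. Zhang, and J. T. Kwok, "Fast nonsmooth regularized risk minimization with continuation," in *Proc. AAAI*, 2016.

[10] Q. Tran-Dinh, "Adaptive smoothing algorithms for nonsmooth composite convex minimization," arXiv:1509.00106, 2015.

[11] Y. Xu, Y. Yan, Q. Lin, and T. Yang, "Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$," in *Proc. NIPS*, 2016.

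[12] Y. Wu and B. Grimmer, "A parameter-free restart scheme without logarithmic overheads in sublinear regimes," arXiv:2605.30502, 2026.

[13] F. Bach, "On the effectiveness of Richardson extrapolation in data science," *SIAM J. Math. Data Sci.*, vol. 3, pp. 1251–1277, 2021.

[14] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[15] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[17] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, pp. 1–35, 2021.
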